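\documentclass[a4paper, 11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\UNIF}{\mathrm{UNIF}(0,1)}
\newcommand{\HST}{\mathcal{H}_{\mathrm{ST}}}
\newcommand{\HSTbar}{\overline{\mathcal{H}}_{\mathrm{ST}}}

\begin{document}

\title{A short proof of the characterization of e-values\\ for stochastic dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every probability density on the unit interval is an e-value for the uniform distribution. Arnold, Henzi and Ziegel determined which densities remain e-values for all distributions that are stochastically smaller than the uniform: those which agree with an increasing density almost everywhere and exceed it nowhere. This article proves their result in a few lines, with no regularity assumption on the density. The increasing density is the running supremum of the given one, and the exceptional set is shown to be null by moving the mass of a sublevel set to a single point. No case distinction, differentiation, duality or measurable selection is needed. We also give short proofs of a version without normalization and of the same authors' optional stopping bound for lagged e-values.
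\end{abstract}

\section{Introduction}

One-sided comparisons with the uniform distribution are common in statistics. A valid p-value is stochastically greater than $\UNIF$, and the calibration of quantile forecasts can be expressed by two such order relations. To test a relation of this kind by betting, one needs an \emph{e-value}, that is, a non-negative statistic whose mean does not exceed one under any distribution in the null hypothesis. \citet[Proposition 4.2]{AHZ} showed that a Lebesgue density is an e-value for the distributions stochastically below $\UNIF$ exactly when it arises from an increasing density by lowering the values on a null set. We regard this characterization as the main theorem of their article.

That such densities are e-values is classical. The converse is more delicate, because the null hypothesis contains distributions with atoms, so that single values of the density matter. For instance, let $f(1/2) = c$ and $f(x) = 1$ elsewhere. For $c \leq 1$ this is an e-value. For $c > 1$ it is not, since for uniform $U$ the variable $Z = \min(U, 1/2)$ gives $\E f(Z) = (1+c)/2$. A proof must therefore deliver both monotonicity almost everywhere and a bound at every point. The original proof obtains these two conclusions by separate constructions.

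This article obtains both from one construction. Section \ref{sec:literature} describes the earlier arguments, and Section \ref{sec:order} fixes the notation. The characterization is stated in Section \ref{subsec:densities}, together with the idea of the proof. Sections \ref{subsec:general} and \ref{subsec:lag} contain two complements, on which the main proof does not depend. All proofs are in Appendix \ref{app:proofs}, and they use no result from the works cited.

\section{Related literature} \label{sec:literature}

For functions that are assumed to be monotone, the problem is that of p-to-e calibration; see \citet{Shafer2011} and \citet[Proposition 2.1]{VovkWang}. These results give the sufficiency part of the characterization, and our proof of that part is the standard one, as in \citet{VovkWang}. They do not address whether monotonicity is necessary. \citet[Section 3.2]{Hore} mention that a calibrator must have a monotone majorant, and refer to \citet{AHZ} for the connection with monotone densities.

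The only proof of the full statement that we know of is that of \citet[Appendix A]{AHZ}. It argues by contraposition in two cases. If $f$ has an increasing version, this version is adjusted at the right endpoint and at its jumps, in order to locate an interval whose mass can profitably be moved to its left endpoint. If $f$ has no increasing version, the almost everywhere differentiability of convex functions shows that the primitive of $f$ is not convex, and a violated chord inequality leads to a second family of distributions. We take from the first case the idea of moving mass down to a point. Our changes are to move a sublevel set of $f$ in place of an interval, and to fix the increasing version at the outset.

The running supremum that we use for this purpose is a standard object in the theory of stochastic orders. It is, for example, a relational conjugate in the sense of \citet{Leskela}. \citet{YangYang} show, for a general class of orders, that the largest mean of a function over the distributions dominated by a given one is the mean of its envelope. They treat bounded upper semicontinuous functions and use Fenchel--Rockafellar duality. For Borel functions, a familiar route to such formulas is the measurable selection of approximate maximizers \citep[Chapter 7]{BertsekasShreve}. \citet[Theorem 2.2]{Larsson} use the bipolar theorem to describe the e-values of any hypothesis generated by constraints. Their description involves a weak closure, which would still have to be identified in the present problem.

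\section{Stochastic order} \label{sec:order}

Throughout, $U$ is uniformly distributed with values in $(0,1)$, and $\lambda$ is Lebesgue measure. Monotonicity is meant in the weak sense. A \emph{density} is a Borel function $f \colon [0,1] \to [0,\infty]$ with $\E f(U) = 1$. The value $\infty$ has to be admitted, since an unbounded increasing density must take it at $1$. For a distribution $P$ on $[0,1]$ we write $\E_P f = \int f \diff P$.

\begin{defn}
The hypothesis $\HST$ consists of the distributions $P$ on $[0,1]$ with $P([0,z]) \geq z$ for all $z \in (0,1)$. The hypothesis $\HSTbar$ is defined by the reverse inequalities.
\end{defn}

The reflection $x \mapsto 1-x$ exchanges the two hypotheses. For any random variable $Z$,
\begin{equation} \label{eq:coupling}
	0 \leq Z \leq U \quad \Longrightarrow \quad \text{the distribution of $Z$ belongs to $\HST$},
\end{equation}
because $U \leq z$ then implies $Z \leq z$.

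\begin{defn}
The \emph{running supremum} of $f \colon [0,1] \to [0,\infty]$ is
\[
	f^*(x) = \sup_{0 \leq y \leq x} f(y), \quad x \in [0,1].
\]
\end{defn}

This is a pointwise supremum, not an essential one. Hence $f^* \geq f$ everywhere. The function $f^*$ is increasing, and in particular Borel.

\section{E-values} \label{sec:e_values}

\subsection{Densities} \label{subsec:densities}

The main result is Proposition 4.2 of \citet{AHZ}.

\begin{prop} \label{prop:main}
For a density $f$, the following are equivalent.
\begin{itemize}
	\item[(i)] $\E_P f \leq 1$ for every $P \in \HST$.
	\item[(ii)] There are an increasing density $\tilde{f}$ and a Lebesgue null set $A$ such that $f = \tilde{f}$ outside $A$ and $f < \tilde{f}$ on $A$.
\end{itemize}
The same equivalence holds with $\HSTbar$ in (i) and a decreasing density in (ii).
\end{prop}

The idea is that a density already has mean one under $\UNIF$, so under (i) nothing can be gained by moving mass to the left. Given a point $y$, the points to its right at which $f$ is smaller than $f(y)$ must then carry no mass, or we would gain by moving them to $y$. Every point with $f(x) < f^*(x)$ is of this kind for some $y$, and rational thresholds reduce the uncountably many choices of $y$ to countably many sets. Thus (ii) holds with $\tilde{f} = f^*$.

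\begin{rem}
Each of the two changes to the original proof removes one of its difficulties. Since $f^* \geq f$ by definition, no version has to be adjusted at endpoints or jumps. Since a sublevel set is moved, the value of $f$ rises at every point that is moved, so no averages of $f$ have to be compared and convexity does not enter.
\end{rem}

\subsection{Functions without normalization} \label{subsec:general}

If the integral of $f$ is less than one, there may be room to gain by moving mass, and $f$ can be an e-value without being monotone almost everywhere. The running supremum still decides the matter.

\begin{prop} \label{prop:general}
Every Borel function $f \colon [0,1] \to [0,\infty]$ satisfies
\[
	\sup_{P \in \HST} \E_P f = \int_0^1 f^*(x) \diff x.
\]
In particular, $f$ is an e-value for $\HST$ if and only if $f^*$ has integral at most one.
\end{prop}

For bounded upper semicontinuous $f$, this is an instance of the envelope formula discussed in Section \ref{sec:literature}. Our proof needs only a Riemann sum. It gives a second, independent derivation of Proposition \ref{prop:main}: for a density satisfying (i), the relations $f \leq f^*$ and $\int f^* \diff\lambda \leq 1 = \int f \diff\lambda$ force $f = f^*$ almost everywhere.

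\subsection{Lagged e-values} \label{subsec:lag}

To apply such e-values to forecasts issued $h$ steps ahead, \citet[Proposition 4.1]{AHZ} establish the following bound for a combination rule of \citet{HenziZiegel}. Let $(\F_t)_{t \geq 1}$ be a filtration, with $\F_t$ taken to be trivial for $t \leq 0$, and let $\E$ be the expectation under any fixed distribution in the null hypothesis.

\begin{prop} \label{prop:lag}
Let $h \geq 1$ be an integer, and let $(E_t)_{t \geq 1}$ be non-negative and adapted with $\E(E_t \mid \F_{t-h}) \leq 1$ for all $t$. Put
\[
	e_T = \frac{1}{h} \sum_{k=1}^h \ \prod_{s \geq 0 \,:\, k + hs \leq T} E_{k+hs}, \qquad e_\infty = \liminf_{T \to \infty} e_T,
\]
where empty products equal one. Then $e_T$ is $\F_T$-measurable with $\E e_T \leq 1$ for every integer $T \geq 1$, and $\E e_{\tau+h-1} \leq 1$ for every stopping time $\tau$ with values in $\{1, 2, \dots, \infty\}$.
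\end{prop}

The original proof introduces $h$ coarser filtrations and a rounded stopping time for each of them. These can be dispensed with, because the textbook telescoping proof of the optional stopping theorem applies to $e_T$ directly.

\section{Discussion}

The necessity of monotonicity in Proposition \ref{prop:main} rests on two facts of measure theory. Ordered random variables with the same finite mean are almost surely equal, and a countable union of null sets is null. The argument never uses that $U$ is uniform. It applies unchanged to any distribution $\mu$ on the real line, with or without atoms, and shows that a $\mu$-density which is an e-value for all distributions stochastically below $\mu$ equals its running supremum $\mu$-almost everywhere. This includes the discrete uniform distribution, which arises for the ranks of ensemble forecasts.

\begin{thebibliography}{9}

\bibitem[Arnold et~al.(2021)]{AHZ}
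S.~Arnold, A.~Henzi, and J.~F. Ziegel.
Sequentially valid tests for forecast calibration.
arXiv:2109.11761, 2021. Published in \emph{Annals of Applied Statistics}, 17, 2023. Result numbers refer to the arXiv version.

\bibitem[Bertsekas and Shreve(1978)]{BertsekasShreve}
D.~P. Bertsekas and S.~E. Shreve.
\emph{Stochastic Optimal Control: The Discrete Time Case}.
Academic Press, 1978.

\bibitem[Henzi and Ziegel(2021)]{HenziZiegel}
A.~Henzi and J.~F. Ziegel.
Valid sequential inference on probability forecast performance.
arXiv:2103.08402, 2021.

\bibitem[Hore et~al.(2026)]{Hore}
R.~Hore, R.~Wang, and A.~Ramdas.
Online monotone density estimation and log-optimal calibration.
arXiv:2602.08927, 2026.

\bibitem[Larsson et~al.(2025)]{Larsson}
M.~Larsson, A.~Ramdas, and J.~Ruf.
Testing hypotheses generated by constraints.
arXiv:2504.02974, 2025.

\bibitem[Leskel\"a(2008)]{Leskela}
L.~Leskel\"a.
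Stochastic relations of random variables and processes.
arXiv:0806.3562, 2008.

\bibitem[Shafer et~al.(2011)]{Shafer2011}
G.~Shafer, A.~Shen, N.~Vereshchagin, and V.~Vovk.
Test martingales, Bayes factors and $p$-values.
\emph{Statistical Science}, 26:84--101, 2011.

\bibitem[Vovk and Wang(2021)]{VovkWang}
V.~Vovk and R.~Wang.
E-values: Calibration, combination, and applications.
\emph{Annals of Statistics}, 49:1736--1754, 2021.

\bibitem[Yang and Yang(2026)]{YangYang}
F.~Yang and K.~H. Yang.
Stochastic optimization and coupling.
arXiv:2603.11448, 2026.

\end{thebibliography}

\appendix
\section{Proofs} \label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By reflection, it is enough to treat $\HST$.

\medskip\noindent
Sufficiency: Let $P \in \HST$ and let $g \geq 0$ be increasing. Each set $\{g > t\}$ has the form $(c,1]$ or $[c,1]$, so $P(g > t) \leq \lambda(g > t)$. Integrating over $t > 0$ gives
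\begin{equation} \label{eq:monotone}
	\E_P g \leq \int_0^1 g(x) \diff x.
\end{equation}
Under (ii), therefore, $\E_P f \leq \E_P \tilde{f} \leq 1$.

\medskip\noindent
Necessity: Assume (i), and take $\tilde{f} = f^*$ and $A = \{f < f^*\}$. We only need to show that $A$ is null, for then $f^*$ is a density and (ii) holds.

Let $x \in A$. Then $f(y) > f(x)$ for some $y < x$. Choose rationals $q, r$ with $y < q < x$ and $f(x) < r < f(y)$, so that $x$ belongs to
\[
	B_{q,r} = \{u \in (q,1] : f(u) < r\}.
\]
Put $Z = y$ if $U \in B_{q,r}$, and $Z = U$ otherwise. Then $Z \leq U$, so \eqref{eq:coupling} and (i) give $\E f(Z) \leq 1 = \E f(U)$. But $f(Z) \geq f(U)$, with strict inequality whenever $U \in B_{q,r}$. Hence $B_{q,r}$ is null. As there are only countably many pairs $(q,r)$, the set $A$ is covered by countably many null sets.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
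Call the supremum $S$. Since $f \leq f^*$, inequality \eqref{eq:monotone} gives $S \leq \int f^* \diff\lambda$. Conversely, let $n \geq 2$ and choose any $y_k \in [0, k/n]$ for $k = 0, \dots, n-1$. The variable $Z = y_{\lfloor nU \rfloor}$ satisfies $Z \leq U$, so $n^{-1} \sum_k f(y_k) \leq S$ by \eqref{eq:coupling}. Taking the supremum over each $y_k$ separately, and using that $f^*$ is non-negative and increasing, we get
\[
	S \geq \frac{1}{n} \sum_{k=0}^{n-1} f^*(k/n) \geq \int_0^{1-1/n} f^*(x) \diff x.
\]
The claim follows by monotone convergence as $n \to \infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lag}]
Set $M_t = 1$ for $t \leq 0$ and $M_t = M_{t-h} E_t$ for $t \geq 1$. This process is adapted and satisfies $\E(M_t \mid \F_{t-h}) \leq M_{t-h}$, so it is integrable by induction. We have $h e_t = M_{t-h+1} + \dots + M_t$. Thus $e_t$ is $\F_t$-measurable, $e_0 = 1$, and $h(e_t - e_{t-1}) = M_t - M_{t-h}$.

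Let $\sigma$ be either the constant $T$ or $\tau + h - 1$. The event $\{\sigma \geq t\}$ is then trivial or equal to $\{\tau > t-h\}$, so it belongs to $\F_{t-h}$. Consequently, for every $n$,
\[
	\E e_{\min(\sigma, n)} = 1 + \frac{1}{h} \sum_{t=1}^n \E\big[\mathbf{1}\{\sigma \geq t\} (M_t - M_{t-h})\big] \leq 1,
\]
and Fatou's lemma gives $\E e_\sigma \leq 1$.
\end{proof}

\end{document}
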